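# Optimal Collision Probabilities for Tensorized Sign Random Projection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tensorized sign random projection hashes a tensor to the sign of its inner product with a random tensor of tensor train (TT) rank $R$. We ask how good this hash can be when $R$ does not grow with the order $N$ and the projection tensor may have any distribution. We study rank-one inputs of arbitrary mode dimension, since no guarantee independent of $N$ is possible for inputs of rank two. TT rank four turns out to be necessary and sufficient for locality sensitivity. For every $R\le15$ we determine the optimal collision probabilities exactly, at all acute angles. Quaternion and octonion cores attain them. For general $R$, the least possible deviation from the classical law $1-\theta/\pi$ is $\Theta(1/\log R)$. At ranks two and three, the best hash stretches some angles by a factor $\Theta(\sqrt{\log N})$. The main tool is a structure theorem for random restrictions of long tensor trains.

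## 1 Introduction

Locality-sensitive hashing (LSH) [14] reduces approximate nearest neighbour search to finding random hash functions under which close points collide more often than distant ones. For cosine similarity, the standard choice is sign random projection (SRP) [8]. It takes the sign of a Gaussian linear form, and two inputs at angle $\theta$ collide with probability $1-\theta/\pi$.

On tensors with $N$ modes of dimension $d$, a Gaussian linear form has $d^N$ coefficients. Verma and Pratap [21] proposed to replace it by a random tensor of CP or TT rank $R$ with Rademacher cores. Their hashes, CP-SRP and TT-SRP, occupy $O(NdR)$ and $O(NdR^2)$ space. This is linear in $N$ as long as $R$ stays bounded.

We determine how far this approach can be improved at bounded rank. The projection tensor may have any distribution, including dependent and ill-conditioned cores. The inputs are rank-one tensors $x_1\circ\cdots\circ x_N$, which include the feature vectors of polynomial kernels. Remark 2 shows that bounded rank cannot handle inputs of CP rank two, or the Euclidean hashes of [21].

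The results are as follows.

- **Exact optimum for $R\le15$ (Corollary 8).** For $R\le3$ and large $N$ and $d$, every hash has close pairs that collide with probability at most $1/2+o(1)$. For $4\le R\le7$, the largest collision probability that can be guaranteed at angles up to $\theta<\pi/2$, for all $N$ and $d$, is exactly
$$p_4(\theta)=\frac12+\frac{32}{\pi^2}\sum_{j\ge1}\frac{j^2}{(4j^2-1)^2}(\cos\theta)^{(4j^2-1)/2}.\tag{1}$$
For example, $p_4(\pi/3)\approx0.628$, against $2/3$ for SRP. A single hash with time and space $O(Nd)$ attains (1) at every angle, and it is also optimal for distant pairs. An analogous curve $p_8$ is optimal for $8\le R\le15$.

- **General rank (Corollary 9).** To reproduce $1-\theta/\pi$ within $\varepsilon$ for all $N$ and $d$, TT rank $2^{\Theta(1/\varepsilon)}$ is necessary and sufficient.

- **Rate of failure below rank four (Theorem 11).** The smallest $\Delta$ for which a hash separates every pair with probability at most $\Delta\theta/\pi$ is $\Theta(\sqrt N)$ at rank one. It is $\Theta(\sqrt{\log N})$ at ranks two and three, and at most $\sqrt{3/2}$ at rank four.

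TT rank is at most CP rank, so the lower bounds also apply to CP projections.

**Organization of the paper.** Section 2 compares our results with earlier work. Section 3 fixes notation and states the classical results that we use. Section 4 gives the construction and the lower bounds. Section 5 concludes.

## 2 Related Work

### 2.1 Tensorized projections for Euclidean distance

Rakhshan and Rabusseau [19] introduced TT random projections. For Gaussian cores, they bounded the relative variance of a squared projection by $3(1+2/R)^{N-1}-1$. Camaño et al. [6] showed that such cores need $R$ of order $N$ to have fourth moments comparable to those of a Gaussian vector. The embeddings of Cazeaux et al. [7] also use rank linear in $N$, and the tree sketches of Ahle et al. [3] have width polynomial in $N$. Meyer, Swartworth and Woodruff [16] proved exponential lower bounds for norm estimation from well-conditioned rank-one measurements.

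All these results concern norms. Our construction distorts norms badly, but a sign hash does not need them to be preserved.

Complex factors were used to reduce the variance of tensor sketches by Wacker, Ohana and Filippone [22]. Chen, Sun and Xi [9] use ordered products of quaternion Gaussian vectors to estimate Frobenius norms, and our rank-four projection is a close variant of their probe. The passage from real to complex, quaternion and Clifford variables appeared earlier in estimators for the permanent [4, 10].

### 2.2 LSH for cosine similarity

The closest work is [21]. It states that the collision probabilities of CP-SRP and TT-SRP tend to $1-\theta/\pi$, under a condition that holds when $R$ and $N\ge3$ are fixed and $d\to\infty$.

That statement needs a further hypothesis. Take $R=1$, $N=3$ and the inputs $x\circ x\circ x$ and $y\circ y\circ y$, where $x,y\in\{\pm1\}^d$ and $\langle x,y\rangle=d/2$. The signs in each mode have limiting correlation $1/3$. The collision probability therefore tends to $14/27\approx0.519$, whereas $1-\theta/\pi\approx0.540$. Corollary 9 shows that no other distribution of fixed rank gives the exact law for all $N$. We do not use the limit theorems of [21].

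Table 1 summarizes the optimal guarantees.

**Table 1.** Sign hashes on rank-one inputs, optimized over all distributions of the projection tensor. Here $\theta\in(0,\pi/2)$ is fixed. The stretch is the factor $\Delta$ from Section 1. For $R\ge4$ it is the worst case over $N$ and $d$.

| TT rank $R$ | Best guarantee at angles $\le\theta$, for all $N,d$ | Least stretch ($d\ge3$) |
|---|---|---|
| $1$ | $1/2$ | $\Theta(\sqrt N)$ |
| $2,3$ | $1/2$ | $\Theta(\sqrt{\log N})$ |
| $4,\dots,7$ | $p_4(\theta)$ | $\le\sqrt{3/2}$ |
| $8,\dots,15$ | $p_8(\theta)$ | $\le\sqrt{7/6}$ |
| $\ge16$ | $1-\theta/\pi-\Theta(1/\log R)$ | $1+\Theta(1/\log R)$ |

Our structure theorem is in the spirit of Furstenberg's theorem on random matrix products [13] and of the purification theorem of Maassen and Kümmerer [15]. In both, a long product degenerates unless its factors have special structure. Those theorems repeat one law or one measurement, while our cores are arbitrary and may depend on $N$. We recover a form of stationarity through Ramsey's theorem, following the idea of spreading models [5].

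## 3 Background

**Notations.** Tensors are calligraphic letters, $\circ$ is the outer product, and $[N]=\{1,\dots,N\}$. We write $\mathcal T(x_1,\dots,x_N)=\langle\mathcal T,x_1\circ\cdots\circ x_N\rangle$. The Euclidean norm of a vector is $|x|$. The singular values of a matrix are $\sigma_1\ge\sigma_2\ge\cdots$, and $\|\cdot\|=\sigma_1$. We put $\operatorname{sgn}t=1$ for $t>0$ and $-1$ otherwise.

"Gaussian" means standard Gaussian. Vectors $g,g'$ are *$c$-correlated* if $g'=cg+\sqrt{1-c^2}\,\tilde g$ with $g,\tilde g$ independent Gaussians. We often use that a nonzero polynomial is almost surely nonzero at a Gaussian point.

### 3.1 Locality sensitive hashing

**Definition 1** ([14]). A random hash $h$ is $(\theta_1,\theta_2,P_1,P_2)$*-sensitive* if pairs at angle at most $\theta_1$ collide with probability at least $P_1$, and pairs at angle at least $\theta_2$ collide with probability at most $P_2$. It is an LSH when $P_1>P_2$.

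We consider $0<\theta_1<\theta_2\le\pi/2$. Unless stated otherwise, the inputs are nonzero rank-one tensors.

Put $\alpha(t)=\frac2\pi\arcsin t$. The SRP formula [8] says that, for unit vectors $x,y$ and Gaussian $u$,
$$\mathbb E[\operatorname{sgn}\langle u,x\rangle\operatorname{sgn}\langle u,y\rangle]=\alpha(\langle x,y\rangle).\tag{2}$$

### 3.2 Tensors

**Definition 2** ([17]). A tensor $\mathcal T\in(\mathbb R^d)^{\otimes N}$ has *TT rank at most $R$* if
$$\mathcal T(x_1,\dots,x_N)=u^TA_1(x_1)\cdots A_N(x_N)v\tag{3}$$
for some $u,v\in\mathbb R^R$ and linear maps $A_n:\mathbb R^d\to\mathbb R^{R\times R}$.

The *unfolding after mode $n$* is the matrix whose rows are indexed by the first $n$ modes and whose columns are indexed by the rest. The TT rank is at most $R$ exactly when every unfolding has rank at most $R$ [17]. This condition is closed, and it is preserved when a vector is substituted in a mode.

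The *rank of mode $n$* is the rank of the linear map that sends $x$ to the tensor obtained by substituting $x$ in mode $n$.

**Definition 3.** A *rank-$R$ sign hash* is $h(\mathcal X)=\operatorname{sgn}\langle\mathcal T,\mathcal X\rangle$, where $\mathcal T$ is any random nonzero tensor of TT rank at most $R$.

After adding unused coordinates if $d<R^2$, we can write $A_n(x)=A'_n(U_nx)$, where $U_n$ has $R^2$ orthonormal rows. Such a matrix maps $c$-correlated Gaussians to $c$-correlated Gaussians. When computing collision probabilities for inputs with Gaussian factors, we may therefore assume that $\mathcal T$ has mode dimension $R^2$.

### 3.3 Spherical harmonics

For $k\ge2$, let $Q^k_\ell$ be the Gegenbauer polynomial of degree $\ell$ for $S^{k-1}$, normalized by $Q^k_\ell(1)=1$. We use the following standard facts [11, 20].

- **(F1)** If $s'$ is uniform among the unit vectors with $\langle s,s'\rangle=t$, then $\mathbb Ef(s')=Q^k_\ell(t)f(s)$ for every spherical harmonic $f$ of degree $\ell$. For each unit vector $e$, the function $Q^k_\ell(\langle e,\cdot\rangle)$ is such a harmonic.
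- **(F2)** There is a smooth map $\Phi$ from $S^{k-1}$ to unit vectors with $Q^k_\ell(\langle s,s'\rangle)=\langle\Phi(s),\Phi(s')\rangle$. Also $(Q^k_\ell)'(1)=\ell(\ell+k-2)/(k-1)$.
- **(F3)** We have $t^j=\sum_{\ell\le j}b_{j\ell}Q^k_\ell(t)$ with all $b_{j\ell}\ge0$.

The Taylor coefficients of $\alpha$ are nonnegative and sum to one. Hence
$$\alpha(t)=\sum_{\ell\text{ odd}}w^k_\ell Q^k_\ell(t),\qquad w^k_\ell\ge0,\quad\sum_\ell w^k_\ell=1,\quad w^k_1\ge\frac2\pi .$$
By (2) and (F1), $w^k_\ell$ is the squared norm of the degree-$\ell$ component of the sign of any nonzero linear form on $S^{k-1}$.

For $0<\theta\le\pi/2$, define $p_2(\theta)=1/2$ and
$$p_k(\theta)=\frac12+\frac12\sum_{\ell\text{ odd}}w^k_\ell(\cos\theta)^{\ell(\ell+k-2)/(k-2)}\qquad(k\ge3).$$
On $S^3$ the orthonormal zonal harmonics are $\sin((\ell+1)\phi)/\sin\phi$. Integrating them against $\operatorname{sgn}\cos\phi$ gives $w^4_{2j-1}=64j^2/(\pi^2(4j^2-1)^2)$, which yields (1).

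### 3.4 Hurwitz–Radon numbers

For $r=2^{4a+b}\cdot(\text{odd})$ with $0\le b\le3$, let $\rho(r)=8a+2^b$.

**Theorem 1.** (a) (Hurwitz and Radon; see [18].) If $k\le\rho(r)$, there is a linear map $C:\mathbb R^k\to\mathbb R^{r\times r}$ with $C(z)^TC(z)=|z|^2I$.

(b) (Adams [1]; see [2].) A linear space of real $r\times r$ matrices whose nonzero elements are all invertible has dimension at most $\rho(r)$.

Multiplication of complex numbers, quaternions and octonions gives (a) for $k=r=2,4,8$. Put $k(R)=\max_{r\le R}\rho(r)$. It equals $2$ for $R=2,3$, equals $4$ for $4\le R\le7$, and equals $8$ for $8\le R\le15$. In general,
$$2\lfloor\log_2R\rfloor\le k(R)\le2\log_2R+2.\tag{4}$$

## 4 Analysis

We first give the construction, then prove the matching lower bound, and finally treat ranks below four quantitatively.

### 4.1 Hurwitz–Radon sign random projection

The construction makes each $A_n(x)$ a multiple of an orthogonal matrix. Modes on which two inputs agree then leave the angle between their partial products unchanged.

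**Definition 4 (HR-SRP).** Let $2\le k\le\rho(R)$, and take $C$ from Theorem 1(a). Draw independently Gaussian matrices $G_n\in\mathbb R^{k\times d}$, Haar matrices $O_n\in O(R)$ and a Gaussian $u\in\mathbb R^R$. Fix a unit vector $v$. HR-SRP$(k,R)$ is the sign hash given by (3) with $A_n(x)=C(G_nx)O_n$.

Let $Z_k(c)$ be the cosine of the angle between two $c$-correlated Gaussians in $\mathbb R^k$. For $2\le k\le R$, put
$$\lambda^{k,R}_\ell(c)=\mathbb E\,Q^R_\ell(Z_k(c)),\qquad\beta_k=\frac{k-1}{k-2},\qquad\beta_2=\infty .$$
Projecting the two Gaussians on an independent random direction and using (2) gives
$$\sum_\ell w^R_\ell\lambda^{k,R}_\ell(c)=\mathbb E\,\alpha(Z_k(c))=\alpha(c).\tag{5}$$

**Lemma 2.** For odd $\ell$, the function $\lambda=\lambda^{k,R}_\ell$ has the form $\lambda(c)=\mathbb Ec^J$, where $J$ is a random odd positive integer with $\mathbb EJ=\beta_k(Q^R_\ell)'(1)$. Consequently, if $c_n\in[0,1]$ and $c=\prod_nc_n<1$, then
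$$c^{\mathbb EJ}\le\prod_n\lambda(c_n)\le\lambda(c),\qquad\lim_{m\to\infty}\lambda(c^{1/m})^m=c^{\mathbb EJ}.\tag{6}$$

*Proof.* Take $\Phi$ from (F2) for $S^{R-1}$, and put $f(g)=\Phi(g/|g|)$ for $g\in\mathbb R^k\subseteq\mathbb R^R$. If $f=\sum_jf_j$ is its Hermite expansion, then $\lambda(c)=\sum_j\mathbb E|f_j|^2c^j$. The coefficients sum to one. They vanish for even $j$, because $f$ is odd. Their mean is $\mathbb E|\nabla f|^2$, whether finite or infinite. The pointwise gradient may be used here: it is $O(1/|g|)$, and $k\ge2$, so it is also the weak gradient.

Along a unit-speed great circle,
$$|\Phi'|^2=-\frac{d^2}{dt^2}Q^R_\ell(\cos t)\Big|_{t=0}=(Q^R_\ell)'(1).$$
Thus $|\nabla f(g)|^2=(k-1)(Q^R_\ell)'(1)/|g|^2$. The formula for the mean follows from $\mathbb E|g|^{-2}=1/(k-2)$.

The first inequality in (6) is Jensen's. The second holds because decreasing functions of $J$ are positively correlated. For the limit with $c>0$, monotone convergence gives $m(1-\lambda(c^{1/m}))\to\mathbb EJ\,\log(1/c)$. The case $c=0$ is trivial. ∎

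The next theorem bounds the collision probability independently of $N$ and $d$.

**Theorem 3.** Let $\mathcal X,\mathcal Y$ be rank-one tensors at angle $\theta\in(0,\pi/2]$, and let $P$ be their collision probability under HR-SRP$(k,R)$. Then $1/2\le P\le1-\theta/\pi$. Moreover:

(a) if $k=R$, then $P\ge p_k(\theta)$;

(b) if $k\ge3$, then $P\ge1-\sqrt{\beta_k}\,\theta/\pi$.

*Proof.* After positive rescaling, we can choose unit factors with $c_n=\langle x_n,y_n\rangle\ge0$ and $c=\prod_nc_n=\cos\theta$. Let $v_n$ be the unit vector along $A_n(x_n)\cdots A_N(x_N)v$, and define $v'_n$ likewise from $\mathcal Y$. Put $t_n=\langle v_n,v'_n\rangle$, so $t_{N+1}=1$.

Let $z,z'$ be the unit vectors along $G_nx_n$ and $G_ny_n$. Let $s=O_nv_{n+1}$ and $s'=O_nv'_{n+1}$. Then $t_n=\langle C(z')^TC(z)s,s'\rangle$. Given $z,z',s,t_{n+1}$, the vector $s'$ is uniform subject to $\langle s,s'\rangle=t_{n+1}$. By polarization, $\langle C(z)s,C(z')s\rangle=\langle z,z'\rangle$. So (F1) gives
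$$\mathbb E\,Q^R_\ell(t_n)=\mathbb E\,Q^R_\ell(\langle z,z'\rangle)\;\mathbb E\,Q^R_\ell(t_{n+1}).$$
Since $\langle z,z'\rangle$ has the law of $Z_k(c_n)$, we get $\mathbb EQ^R_\ell(t_1)=\prod_n\lambda^{k,R}_\ell(c_n)$. By (2),
$$2P-1=\mathbb E\,\alpha(t_1)=\sum_\ell w^R_\ell\prod_n\lambda^{k,R}_\ell(c_n).\tag{7}$$
Equations (5) and (6) now give $0\le2P-1\le\alpha(c)$, and also (a).

For (b), evaluate (F3) and its derivative at $t=1$. This gives $\sum_\ell b_{j\ell}=1$ and $\sum_\ell b_{j\ell}(Q^R_\ell)'(1)=j$. For odd $j$, (6) and Jensen's inequality yield
$$\mathbb E\,t_1^j\ge\sum_\ell b_{j\ell}\,c^{\beta_k(Q^R_\ell)'(1)}\ge c^{\beta_kj}.$$
Hence $2P-1\ge\alpha(c^{\beta_k})$. It remains to check that $\arccos(c^{\beta_k})\le\sqrt{\beta_k}\,\theta$. This is trivial if $\sqrt{\beta_k}\,\theta\ge\pi/2$. Otherwise it holds because $-\theta^{-2}\log\cos\theta$ is increasing. ∎

**Remark 1.** Replacing $\mathcal Y$ by $-\mathcal Y$ replaces $(\theta,P)$ by $(\pi-\theta,1-P)$, which covers obtuse angles. On a rank-one input, HR-SRP takes time and space $O(Nk(d+R^2))$. For quaternions and octonions this is $O(Nd)$.

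### 4.2 Lower bounds for arbitrary distributions

Fix $R\ge2$. The hard pairs differ slightly in each of $m$ selected modes and share Gaussian factors in all other modes. We first study the tensor that remains on the selected modes.

#### 4.2.1 Random restrictions of a tensor train

Let $\mathcal K_m$ be the compact set of tensors in $(\mathbb R^{R^2})^{\otimes m}$ with unit Frobenius norm and TT rank at most $R$. Given a law $\nu$ on $\mathcal K_m$ and a nonempty $S\subseteq[m]$, draw $\mathcal T\sim\nu$, substitute independent Gaussians in the modes outside $S$, and normalize. Denote the resulting law on $\mathcal K_{|S|}$ by $\nu|_S$. By dominated convergence, $\nu\mapsto\nu|_S$ is weakly continuous.

**Definition 5.** A sequence of laws $\mu_m$ on $\mathcal K_m$, $m\ge1$, is *spreadable* if $\mu_m|_S=\mu_{|S|}$ for every $m$ and every nonempty $S\subseteq[m]$.

**Lemma 4.** Let $\nu_i$ be laws on $\mathcal K_{N_i}$ with $N_i\to\infty$. There is a spreadable sequence in which each $\mu_m$ is a weak limit of laws $\nu_{i_t}|_{S_t}$, with $i_t\to\infty$ and $|S_t|=m$.

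*Proof.* The laws on $\mathcal K_m$ form a compact metric space. Given $t$, partition this space into finitely many sets of diameter at most $1/t$, for each $m\le t$. Colour an $m$-subset $S$ of $[N_i]$ by the part that contains $\nu_i|_S$. Ramsey's theorem gives $i_t\ge t$ and a $t$-element set $H_t\subseteq[N_{i_t}]$ whose subsets of equal size have equal colour.

Along a diagonal subsequence, for every $m$, the laws $\nu_{i_t}|_S$ with $S\subseteq H_t$ and $|S|=m$ converge to a common limit $\mu_m$. A restriction of a restriction is a restriction, so continuity gives spreadability. ∎

The following theorem is the main step. A mode of a tensor in $\mathcal K_m$ can have rank $R^2$, but in the limit only $O(\log R)$ directions survive.

**Theorem 5.** If $(\mu_m)$ is spreadable, then $\mu_m$-almost surely every mode has rank at most $k(R)$.

*Proof.* We begin with some terms. Let $B$ be a nonzero linear map from $\mathbb R^{R^2}$ to matrices, and let $r(B)=\max_x\operatorname{rank}B(x)$. Call $x$ *critical* if $0<\operatorname{rank}B(x)<r(B)$.

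If critical vectors exist, those of unit length orthogonal to $\ker B$ form a nonempty compact set. Let $z(B)$ be its lexicographically least element. This choice is semialgebraic in $B$, hence measurable. It depends only on the function $x\mapsto\operatorname{rank}B(x)$.

*Step 1: the ranks of the unfoldings stabilize.* Let $\bar r(a,b)$ be the expected rank of the unfolding after mode $a$, under $\mu_{a+b}$. Substitution cannot increase rank, so $\bar r$ is nondecreasing in both arguments. It is at most $R$. Fix $\delta>0$. For every large enough $a$,
$$\bar r(a',b')\le\bar r(a,a)+\delta\qquad\text{for all }a',b'\ge a.\tag{8}$$

Fix such an $a$. For an integer $L$ to be chosen last, draw $\mathcal T\sim\mu_{2a+L}$ and independent Gaussians $x_1,\dots,x_L$ for its middle modes. Substituting all of them gives a matrix $M$, with rows indexed by the first $a$ modes and columns by the last $a$. Substituting all but $x_i$ gives a linear map $B_i$ with $M=B_i(x_i)$.

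After normalization, $M$ has law $\mu_{2a}$ and $B_i$ has law $\mu_{2a+1}$, whatever $L$ and $i$ are. Let $r=r(\mathcal T)$ be the maximum rank of $M$ over all substitutions. Almost surely, $\operatorname{rank}M=r(B_i)=r$.

The unfoldings of $\mathcal T$ immediately before and after mode $a+i$ have rank at least $r$. Let $E_i$ be the event that both have rank exactly $r$. It depends only on $\mathcal T$. Since $\mathbb Er=\bar r(a,a)$, (8) gives $\Pr[E_i]\ge1-2\delta$.

*Step 2: on $E_i$, the critical vectors depend only on $\mathcal T$.* Let $T_i(x)$ be the matrix obtained by substituting $x$ in mode $a+i$ alone, with the earlier modes as rows and the later modes as columns. On $E_i$, the columns of all the $T_i(x)$ together span a space of dimension $r$, and so do the rows. Hence
$$T_i(x)=UW(x)V^T,$$
where $U$ and $V$ have $r$ independent columns and $W(x)$ is an $r\times r$ matrix, linear in $x$.

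Substituting the other Gaussians gives $B_i(x)=U'W(x)V'^T$. Since $r(B_i)=r$, both $U'$ and $V'$ have rank $r$. So almost surely on $E_i$,
$$\operatorname{rank}B_i(x)=\operatorname{rank}W(x)=\operatorname{rank}T_i(x)\quad\text{for every }x.$$

Let $F_i\subseteq E_i$ be the event that, in addition, $T_i$ has a critical vector. Both $F_i$ and $z_i=z(T_i)$ depend only on $\mathcal T$, and $z_i=z(B_i)$ almost surely on $F_i$. On $E_i\setminus F_i$, every nonzero $W(x)$ is invertible. By Theorem 1(b), the linear map $B_i$ then has rank at most $\rho(r)\le k(R)$.

*Step 3: critical vectors are rare.* The idea is that otherwise some $x_i$ would land near a critical vector and make $M$ ill-conditioned, although the law of $M$ does not depend on $L$.

Let $\kappa(M)$ be the ratio of the largest to the smallest nonzero singular value of $M$. Choose $K$, depending only on $\mu_{2a}$ and $\delta$, with $\Pr[\kappa(M)>K]\le\delta$. Let $I$ be the indicator of $\kappa(M)\le K$.

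Call $B$ *$\eta$-exceptional* if it has a critical vector and some $x$ satisfies
$$|x-z(B)|<\eta,\qquad\operatorname{rank}B(x)=r(B),\qquad\kappa(B(x))\le K.$$
At $z(B)$ we have $\sigma_1>0$ and $\sigma_{r(B)}=0$. So each fixed $B$ fails to be $\eta$-exceptional once $\eta$ is small enough. Choose $\eta$ so that the $\eta$-exceptional maps have $\mu_{2a+1}$-measure at most $\delta$. Let $\gamma>0$ be the Gaussian measure of a ball of radius $\eta$ centred at a unit vector. None of $K,\eta,\gamma$ depends on $L$.

Put
$$\xi_i=\mathbf 1_{F_i}\left(1-\gamma^{-1}\mathbf 1\{|x_i-z_i|<\eta\}\right).$$
Given $\mathcal T$, these variables are independent, with mean zero and variance at most $1/\gamma$. By Cauchy–Schwarz,
$$\sum_i\mathbb E[\xi_iI]\le\sqrt{L/\gamma}.$$

On the other hand, $\mathbb E[\mathbf 1_{F_i}I]\ge\Pr[F_i]-\delta$. If $F_i$ holds, $I=1$ and $|x_i-z_i|<\eta$, then almost surely $B_i$ is $\eta$-exceptional and $|x_i-z(B_i)|<\eta$. This has probability at most $\delta\gamma$, because $x_i$ is independent of $B_i$. Therefore
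$$\mathbb E[\xi_iI]\ge\Pr[F_i]-2\delta.$$
For $L\ge1/(\gamma\delta^2)$, it follows that $\Pr[F_i]\le3\delta$ for some $i$.

By Steps 1 and 2, the middle mode under $\mu_{2a+1}$ has rank at most $k(R)$ with probability at least $1-5\delta$. We may take $a\ge m$. Any prescribed mode under $\mu_m$ is then obtained from this middle mode by substituting in other modes, which cannot increase its rank. Letting $\delta\to0$ completes the proof. ∎

#### 4.2.2 The optimal collision probabilities

For a nonzero tensor of order $m$, let
$$\operatorname{Stab}_c(\mathcal T)=\mathbb E[\operatorname{sgn}\mathcal T(x_1,\dots,x_m)\operatorname{sgn}\mathcal T(y_1,\dots,y_m)],$$
where the pairs $(x_n,y_n)$ are independent and $c$-correlated. By dominated convergence, this function is continuous on $\mathcal K_m$.

**Lemma 6.** If every mode of $\mathcal T$ has rank at most $k$, where $k\ge2$, then for $c\in[0,1]$,
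$$\operatorname{Stab}_c(\mathcal T)\le\sum_\ell w^k_\ell\,\lambda^{k,k}_\ell(c)^m .$$

*Proof.* As in Section 3.2, we may take the mode dimension to be $k$. Expand $\operatorname{sgn}\mathcal T$ on $(S^{k-1})^m$ in products of spherical harmonics. The squared norms of the components define a random multi-degree $(\ell_1,\dots,\ell_m)$.

With the other variables fixed, $\operatorname{sgn}\mathcal T$ is almost surely the sign of a nonzero linear form in $x_n$. Hence each $\ell_n$ has law $(w^k_\ell)$. The directions of $x_n$ and $y_n$ have an $O(k)$-invariant joint law. So (F1) and the AM–GM inequality give
$$\operatorname{Stab}_c(\mathcal T)=\mathbb E\prod_n\lambda^{k,k}_{\ell_n}(c)\le\frac1m\sum_n\mathbb E\,\lambda^{k,k}_{\ell_n}(c)^m .\qquad∎$$

Combining this with Theorem 5 gives the lower bound.

**Theorem 7.** For $R\ge2$, $\theta\in(0,\pi/2)$ and $\varepsilon>0$, there is $N_0$ with the following property. If $N,d\ge N_0$, every rank-$R$ sign hash has a pair of rank-one inputs at angle at most $\theta$ whose collision probability is at most $p_{k(R)}(\theta)+\varepsilon$.

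*Proof.* Write $k=k(R)$. Suppose that hashes with $N_i,d_i\to\infty$ violate the claim. By Section 3.2, their projection tensors give laws $\nu_i$ on $\mathcal K_{N_i}$. Take $(\mu_m)$ from Lemma 4.

Fix $c\in(\cos\theta,1)$ and $m$. For an $m$-set $S$, let the factors $x_n,y_n\in\mathbb R^{d_i}$ be $c^{1/m}$-correlated for $n\in S$ and equal Gaussians otherwise. By the law of large numbers, the cosine between the two inputs tends to $c$ in probability, uniformly in $S$. Their collision probability is therefore at least $p_k(\theta)+\varepsilon-o(1)$. It also equals
$$\frac12+\frac12\int\operatorname{Stab}_{c^{1/m}}\,d(\nu_i|_S).$$
Pass to the limit $\mu_m$, and apply Theorem 5 and Lemma 6:
$$p_k(\theta)+\varepsilon\le\frac12+\frac12\sum_\ell w^k_\ell\,\lambda^{k,k}_\ell(c^{1/m})^m .$$
By (6), the right side tends to $p_k(\arccos c)$ as $m\to\infty$. Letting $c\downarrow\cos\theta$ gives a contradiction. ∎

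**Corollary 8.** Let $2\le R\le15$ and $0<\theta_1<\theta_2\le\pi/2$. There are $(\theta_1,\theta_2,P_1,P_2)$-sensitive rank-$R$ sign hashes for all $N$ and $d$ if and only if
$$P_1\le p_{k(R)}(\theta_1)\qquad\text{and}\qquad P_2\ge1-\theta_2/\pi .$$
In particular, $P_1>P_2$ is impossible for $R\le3$. It is possible for $R=4$ whenever $\theta_2>\sqrt{3/2}\,\theta_1$.

*Proof.* Here $k=k(R)\in\{2,4,8\}$, so HR-SRP$(k,k)$ exists and has rank at most $R$. Theorem 3 and Remark 1 give sufficiency. Theorem 7 gives the necessity of the first condition.

For the second, let $(x_1,y_1)$ be a uniformly rotated pair at angle $\theta_2$, and let the other factors be shared Gaussians. The linear form $\mathcal T(\cdot,x_2,\dots,x_N)$ is almost surely nonzero. So the average collision probability is $1-\theta_2/\pi$.

The final claims follow from $p_2=1/2$ and Theorem 3(b). ∎

For larger ranks, the construction and the lower bound agree up to a constant factor in the error.

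**Corollary 9.** Let $R\ge4$ and $k=k(R)$. Let $\varepsilon(R)$ be the infimum of those $\varepsilon$ such that, for all $N$ and $d$, some rank-$R$ sign hash has collision probability within $\varepsilon$ of $1-\theta/\pi$ on every rank-one pair. Then
$$\frac1{16\pi(k-2)}\le\varepsilon(R)\le\frac1{4(k-2)}.$$
By (4), $\varepsilon(R)=\Theta(1/\log R)$.

*Proof.* Choose $r\le R$ with $\rho(r)=k$. By Theorem 3, HR-SRP$(k,r)$ has error at most $(\sqrt{\beta_k}-1)/2\le1/(4(k-2))$.

For the lower bound, put $c=\cos\theta$ and $s=1/(k-2)\le1$. By (5) and (6), $1-\theta/\pi-p_k(\theta)$ is a sum over $\ell$ of nonnegative terms. The term $\ell=1$ is at least $(\mathbb Ec^J-c^{1+s})/\pi$, where $J$ is odd with mean $1+s$. Convexity gives
$$c^J\ge c-\tfrac{J-1}2(c-c^3),\qquad c^{1+s}\le c-s(c-c^2).$$
Therefore
$$1-\frac\theta\pi-p_k(\theta)\ge\frac{c(1-c)^2}{2\pi(k-2)}.$$
Take $c=1/2$ and apply Theorem 7. ∎

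**Remark 2.** Bounded rank fails for inputs of CP rank two. It also fails for the Euclidean hash $\lfloor(\langle\mathcal T,\mathcal X\rangle+b)/w\rfloor$ of [12, 21], even on rank-one inputs.

Let $\mathcal U,\mathcal V$ be independent rank-one tensors with Gaussian factors, scaled by $d^{-N/2}$. By Section 3.2, multiplying $\langle\mathcal T,\mathcal U\rangle$ by $e^{-a}$, with $a>0$, amounts to multiplying $NR^2$ independent Gaussians by $e^{-a/N}$. The relative entropy of this change is
$$\tfrac12NR^2\left(e^{-2a/N}-1+2a/N\right)\le R^2a^2/N.$$
By Pinsker's inequality, the total variation distance is at most $Ra/\sqrt{2N}$.

As $d\to\infty$, the distance between $s\mathcal U$ and $2s\mathcal U$ tends to $s$, and the angle between $\mathcal V+s\mathcal U$ and $\mathcal V-s\mathcal U$ tends to $2\arctan s$. In both cases the hash values depend on $s$ only through $s\langle\mathcal T,\mathcal U\rangle$. For fixed thresholds and large $d$, this forces $P_1-P_2=O(R/\sqrt N)$.

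### 4.3 Ranks below four

**Definition 6.** The *stretch* $\Delta(h)$ is the supremum of $\pi\Pr[h(\mathcal X)\ne h(\mathcal Y)]/\theta$ over rank-one pairs at angle $\theta>0$.

The averaging argument in Corollary 8 shows that $\Delta(h)\ge1$ for $d\ge2$. To find the growth of the stretch at rank three, we need a quantitative substitute for Theorem 5. Put $f(D)=\sigma_3(D)/\sigma_1(D)$, with $f(0)=0$.

**Lemma 10.** Let $\Psi=\Lambda A_1(x_1)\cdots A_L(x_L)v$. Here $\Lambda$ is any matrix with three columns, $v\in\mathbb R^3$, the maps $A_j:\mathbb R^9\to\mathbb R^{3\times3}$ are linear, and the $x_j$ are independent Gaussians. Let $D_j$ be the matrix of $x_j\mapsto\Psi$, and put $K=L^{1/1000}$. If $L$ exceeds an absolute constant, then
$$\frac1L\sum_j\Pr[f(D_j)\ge1/K]\le\frac14 .$$

*Proof.* We may assume that $\Psi\not\equiv0$. Let $I_j$ be the indicator of $f(D_j)\ge1/K$, and let $\varphi=\min(1,Kf)$.

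Draw independent Gaussian matrices $G_j\in\mathbb R^{9\times2}$. The function $e\mapsto\det A_j(G_je)$ is odd, so it has a zero on the unit circle. Hence there is a unit vector $z_j$ in the range of $G_j$ with $\det A_j(z_j)=0$. Independently, draw $\tau$ uniformly from $\{K^{-4},K^{-8},\dots,K^{-80}\}$. For $j<n$, let $D_n^{(j)}$ be $D_n$ with $x_j$ replaced by $z_j+\tau x_j$.

*One replacement has little effect on average.* Condition on $\tau$ and the $z_j$. The density of $z_j+\tau x_j$ relative to Gaussian measure is at most $e\tau^{-9}$. Write this density as $1+\xi_j$. The variables $\xi_j(x_j)$ are independent and centred, with variance at most $e\tau^{-9}$. So for each $n$,
$$\sum_{j<n}\mathbb E[\varphi(D_n)-\varphi(D_n^{(j)})]=-\mathbb E\Big[\varphi(D_n)\sum_{j<n}\xi_j(x_j)\Big]\le\sqrt{eL}\,K^{360}=o(L).\tag{9}$$

*It has a large effect when $I_j=I_n=1$.* Write $D_n=B(x_j)$ with $B$ linear. Then
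$$D_n^{(j)}=B(z_j)+\tau D_n,\qquad\operatorname{rank}B(z_j)\le2,\qquad B(x)x_n=D_jx .$$
Put $t=\|B(z_j)\|/\|D_n\|$, which is independent of $\tau$. By Weyl's inequality, $\varphi(D_n^{(j)})\le2/K$ if $\tau\le tK^{-2}$, and $\varphi(D_n^{(j)})\le\varphi(D_n)+4/K$ if $\tau\ge tK^2$. At most one of the twenty values of $\tau$ falls in neither case. The first case always holds when $t\ge K^{-2}$. Thus
$$\mathbb E[\varphi(D_n)-\varphi(D_n^{(j)})]\ge\Pr[I_n=1,\ t\ge K^{-2}]-\frac1{20}-\frac4K .\tag{10}$$

Suppose that $I_j=1$, and let $\Pi$ project on the three-dimensional row space of $D_j$. Then
$$\|B(z_j)\|\,|x_n|\ge|D_jz_j|\ge\|D_j\|\,|\Pi z_j|/K,\qquad\|D_j\|\,|x_j|\ge|\Psi|=|D_nx_n|.$$
These inequalities imply
$$Kt\ge\frac{\sigma_2(\Pi G_j)}{\|G_j\|}\cdot\frac{|D_nx_n|}{\|D_n\|}\cdot\frac1{|x_j|\,|x_n|}.$$
Here $\Pi G_j$ is a $3\times2$ Gaussian matrix in suitable coordinates. Since $x_n$ is independent of $D_n$, the middle factor is at least the absolute value of a Gaussian. So $\Pr[I_j=1,\ t<K^{-2}]=o(1)$, uniformly in all the data.

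The right side of (10) is therefore at least $\mathbb E[I_jI_n]-1/20-o(1)$. Summing over all pairs $j<n$ and using (9),
$$\mathbb E\Big(\frac1L\sum_jI_j\Big)^2\le\frac1{20}+o(1)<\frac1{16}.\qquad∎$$

We can now show that rank three is no better than rank two, up to a constant.

**Theorem 11.** For $N\ge2$ and $d\ge3$, the least stretch of a rank-$R$ sign hash is $\Theta(\sqrt N)$ for $R=1$ and $\Theta(\sqrt{\log N})$ for $R=2,3$. The implied constants are absolute.

*Proof. Upper bounds.* It suffices to treat $\theta\le1$. Choose factors at acute angles $\theta_n$, as in Theorem 3. Then
$$\sum_n\tan^2\theta_n\le\prod_n(1+\tan^2\theta_n)-1=\tan^2\theta.$$
A rank-one tensor with Gaussian factors separates the pair with probability at most $\sum_n\theta_n/\pi\le\sqrt N\tan\theta/\pi$.

For HR-SRP$(2,2)$, we have $Q^2_\ell(\cos\phi)=\cos\ell\phi$. So (7) reads $2P-1=\mathbb E\,\alpha(\cos\sum_n\epsilon_n\phi_n)$, with independent uniform signs $\epsilon_n$ and independent angles $\phi_n=\arccos Z_2(\cos\theta_n)$. Hence $1-P\le\mathbb E|\sum_n\epsilon_n\phi_n|/\pi$.

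The angle between $g$ and $g+\tilde g\tan\theta_n$ is at most $\pi W\tan\theta_n$, where $W=|\tilde g|/|g|$. In the plane, $\Pr[W>t]=1/(1+t^2)$. Therefore
$$\mathbb E[W^2;\,W\le\sqrt N]\le\log(1+N),\qquad\mathbb E[W;\,W>\sqrt N]\le2/\sqrt N.$$
Bound the terms with $W\le\sqrt N$ in $L^2$ and the others in $L^1$. This gives $1-P\le(\sqrt{\log(1+N)}+2)\tan\theta$.

*Lower bounds: a recursion.* Let the factors $x_n$ be Gaussian. Choose modes $n_1<\dots<n_m$ independently of the factors and of $\mathcal T$. Let $q_t(\vartheta)$ be the probability that the hash changes when $x_n$ is replaced by $x_n\cos\vartheta+g_n\sin\vartheta$ for $n=n_1,\dots,n_t$, with fresh Gaussians $g_n$.

Let $a$ be the gradient of $\mathcal T$ in mode $n_t$. Let $a'$ be the same gradient after the first $t-1$ replacements, and let $\phi$ be the angle between $a$ and $a'$. Averaging over $x_{n_t}$ and $g_{n_t}$ gives
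$$\pi q_{t-1}=\mathbb E\phi,\qquad\pi q_t=\mathbb E\arccos(\cos\vartheta\cos\phi).$$

Let $H=[H_1,\dots,H_{t-1}]$, where $H_i$ is the matrix of mixed second derivatives in modes $n_t$ and $n_i$. Let $g=(g_{n_1},\dots,g_{n_{t-1}})$, and let $\Pi$ project on $a^\perp$. Since $a'=a+\vartheta Hg+O(\vartheta^2)$, almost surely
$$\phi/\vartheta\to Y:=|\Pi Hg|/|a|\qquad(\vartheta\to0).$$
The spherical triangle inequality gives $|\arccos(\cos\vartheta\cos\phi)-\phi|\le\vartheta$. By dominated convergence and induction, the limits $s_t=\lim_{\vartheta\to0}\pi q_t/\vartheta$ exist. They satisfy
$$s_1=1,\qquad s_t-s_{t-1}=\mathbb E\big[\sqrt{1+Y^2}-Y\big]\ge\mathbb E\frac1{1+2Y},\qquad\mathbb EY\le s_{t-1},\tag{11}$$
where the last inequality is Fatou's lemma.

After all $m$ replacements, the angle $\theta$ between the inputs satisfies $\theta^2\le\sum_n\theta_n^2$, where $\theta_n$ is the angle between the factors in mode $n$. To see this, rotate all factors simultaneously at constant speeds. For each replaced mode, Lemma 2 gives
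$$\mathbb E\theta_n^2\le\tfrac{\pi^2}2\,\mathbb E(1-\cos\theta_n)\le\tfrac{\pi^2}2\beta_d(1-\cos\vartheta)\le\pi^2\vartheta^2/2.$$
Since $\pi q_m\le\Delta(h)\,\mathbb E\theta$, we obtain
$$\Delta(h)\ge\frac{\sqrt2}\pi\cdot\frac{s_m}{\sqrt m}.\tag{12}$$

For $R=1$, take $m=N$. Then $q_N=\frac12(1-(1-2\vartheta/\pi)^N)$, so $s_N=N$, and (12) gives the claim.

*Rank three.* This case includes rank two. Since $\Delta(h)\ge1$, we may assume that $N$ is large. Put $m=\lfloor N^{1/8001}\rfloor$ and $L=m^{8000}$, so that $K=m^8$. Take $m$ consecutive blocks of $L$ modes, and choose each $n_t$ independently and uniformly in block $t$. In computing $s_t$ we may take the mode dimension to be $9$.

Fix $t\ge2$. Condition on $\mathcal T$, on $n_1,\dots,n_{t-1}$, and on the factors outside block $t$. The gradients in modes $n_1,\dots,n_{t-1}$, stacked into one vector, have the form $\Psi$ of Lemma 10 in the variables of block $t$. The matrix of $\Psi$ in the variable $x_{n_t}$ is $H^T$. So $\sigma_3(H)\le m^{-8}\|H\|$ with probability at least $3/4$. Also, $H$ always has rank at most three.

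Next, $a=H_ix_{n_i}$, and $x_{n_i}$ is independent of $H_i$. Hence $\Pr[\|H_i\|>m^2|a|]\le m^{-2}$. With probability at least $3/4-o(1)$ we therefore have
$$\|H\|\le m^3|a|,\qquad\sigma_3(H)\le m^{-5}|a|,\qquad|x_{n_1}|\le m .$$

On this event, let $H'$ be a best rank-two approximation of $H$. Put $a_0=H'(x_{n_1},0,\dots,0)$. Then $|a-a_0|\le m^{-4}|a|$, so $e=a_0/|a_0|$ satisfies $|\Pi e|\le2m^{-4}$. Since $e$ lies in the range of $H'$, the matrix $H'-ee^TH'$ has rank at most one. It follows that
$$\sigma_2(\Pi H)\le|\Pi e|\,\|H\|+\sigma_3(H)\le|a| .$$

By (11), $\mathbb E[\sigma_1(\Pi H)/|a|]\le\sqrt{\pi/2}\,s_{t-1}$. By Markov's inequality, this ratio exceeds $6s_{t-1}$ with probability below $0.21$. So on an event of probability at least $1/2$ that does not depend on $g$,
$$Y\le6s_{t-1}|\gamma_1|+|\gamma_2|+|\gamma_3| .$$
Here the $\gamma_i$ are the coordinates of $g$ along the first three right singular vectors of $\Pi H$. They are independent Gaussians.

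Restricting to $|\gamma_i|\le1$ in (11) gives, for absolute constants $c_1,c_2>0$,
$$s_t-s_{t-1}\ge c_1\int_0^1\frac{du}{5+12s_{t-1}u}\ge c_2\frac{\log(1+s_{t-1})}{s_{t-1}} .$$
Thus $s_t^2-s_{t-1}^2\ge2c_2\log(1+s_{t-1})$. This first gives $s_t^2=\Omega(t)$. Substituting that bound back gives $s_m^2=\Omega(m\log m)$. By (12), $\Delta(h)=\Omega(\sqrt{\log N})$. ∎

## 5 Conclusion

At bounded TT rank, the quality of tensorized sign random projection on rank-one inputs is governed by the Hurwitz–Radon numbers. Rank four is the first rank that gives an LSH with parameters independent of the order. Quaternion cores are exactly optimal for ranks four to seven, and octonion cores for ranks eight to fifteen. Reproducing the SRP law within $\varepsilon$ at all orders takes rank $2^{\Theta(1/\varepsilon)}$.

Two questions remain open. For $R\ge16$, we have determined the optimal error only up to a constant factor. Also, Theorem 7 rests on compactness and gives no explicit $N_0$, so the optimal error when $R$ grows with $N$ is not settled here.
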